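# Selective freezing with many stages: irreversibility, thawing and the Nishimori bound in the two-spin Sourlas code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether selective freezing can remove the whole loss caused by wrong hyperparameters. We study the infinite-range two-spin code with Gaussian noise and directly transmitted bits, under freezing rules that are monotone in each spin's own averages. If frozen spins stay frozen, the overlap misses the Nishimori bound by a constant that is the same for every fixed number of stages. We prove this for belief propagation with a stable first stage, which covers all temperatures above the Nishimori point, and for exact thermal averages at high temperature. If spins may thaw, a monotone process approaches the bound at every temperature, using exact thermal averages and no advance knowledge of the noise levels. At high temperature we also show that freezing one spin at a time with smooth probabilities cannot amplify a vanishing signal, and we correct the formula for the two-stage trans-susceptibility.

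## I. INTRODUCTION

A noisy parity-check code can be decoded by equilibrating a spin system and reading off the signs of the thermal averages [1]. The bit error is smallest when the hyperparameters of the decoder match the channel [2]. We call the resulting overlap the Nishimori bound. A mismatched decoder generally falls short of it; see [3] for a rigorous treatment of one such model.

Wong and Nishimori [4] proposed to reduce this loss by freezing the most reliable spins and equilibrating the others again. They analysed two stages by the cavity method and found a memory term, the trans-susceptibility. They expected further stages to improve robustness. They also asked whether another multistage process could enlarge the ordered phase.

Freezing in order of reliability is now used in constraint satisfaction [5], masked diffusion [6] and neural decoding [7]. The analytical theories of decimation in [8,9] concern a random order and sampled values. They do not say how much reliability-based freezing can achieve.

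We show that, for the two-spin code, the answer depends on whether a frozen spin can be released.

1. Without thawing, monotone rules leave a gap to the bound, uniformly in the number of stages and in the thresholds. This holds for belief propagation with a stable first stage, and for exact averages at high temperature (Theorem 1).
2. At high temperature, even $N$ stages of smooth irreversible freezing cannot create order from a vanishing direct signal (Theorem 2).
3. With thawing, a monotone process approaches the bound at every decoding temperature (Theorem 3).

The main new observation is that all trans-susceptibilities of a monotone process are nonnegative. This reduces a problem with arbitrarily long memory to separating one vector from a convex cone.

Message passing with direct access to the couplings is known to reach the bound [10,11], and parameter learning within message passing is also known [12]. Theorem 3 concerns what can be obtained from a fixed, mistuned thermal system by monotone decisions. Its proof uses a version of the local convexity of the TAP free energy discovered in [13,14]. We reach the convex region by activating the spins gradually, without a message-passing warm start.

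Section II states the results. Sections III–V prove them in turn, and Section VI discusses their limits.

## II. FORMULATION

### A. The code and the processes

The message $\xi\in\{\pm1\}^N$ is uniform. The channel outputs are

$$J=\frac{\lambda}{N}\xi\xi^{\mathsf T}+W,\qquad \tau_i=\gamma\xi_i+\sqrt\gamma\,z_i .$$

Here $W$ is a GOE matrix with off-diagonal variance $1/N$, and the $z_i$ are independent standard Gaussians. The decoder uses the weight

$$\exp\Big(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\tau_i\sigma_i\Big).\tag{1}$$

All four parameters are positive. The Nishimori point is $(\beta,h)=(\lambda,1)$.

For a standard Gaussian $G$, put

$$Q(s)=E\tanh(s+\sqrt sG)=E\tanh^2(s+\sqrt sG).$$

This function is increasing and concave, with $Q'(s)=E\,{\rm sech}^4(s+\sqrt sG)$ [10]. Hence $q_*=Q(\gamma+\lambda^2q_*)$ has a unique solution, and

$$\lambda^2Q'(\gamma+\lambda^2q_*)<1.\tag{2}$$

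An output $\hat\xi\in\{\pm1\}^N$ has overlap $M=E\,\xi\cdot\hat\xi/N$. The Nishimori bound is

$$M_*={\rm erf}\sqrt{(\gamma+\lambda^2q_*)/2}.$$

A *pattern* assigns $-1$, $0$ or $+1$ to each site, where $0$ means free. In one *stage*, the free spins equilibrate under (1) and their averages are recorded.

A rule is *monotone* if each decision at site $i$ is a nondecreasing function of the averages recorded there so far. This function is the same for all sites and all $N$. It may depend measurably on the stage, on $\tau_i$ and on finitely many private random numbers, called seeds. It may also depend on the true parameters.

A rule is *irreversible* if a nonzero decision is final. The last decisions are all nonzero and form the output. The threshold rule of [4], repeated with any thresholds, is monotone and irreversible.

As suggested in [4], the averages can also be computed by belief propagation (BP):

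$$x^t=\beta Jm^{t-1}+h\tau-\beta^2(1-q_{t-1})m^{t-2},\qquad q_t=|m^t|^2/N.\tag{3}$$

The rule sees $\tanh x_i^t$ and may act after any iteration. Then $m_i^t=\tanh x^t_i$ at free sites, and $m_i^t$ is the frozen value elsewhere.

Without freezing, the overlap $\mu$ and the self-overlap $q$ evolve as $N\to\infty$ by

$$(\mu,q)\mapsto(E\tanh X,\;E\tanh^2X),\qquad X\sim{\cal N}(\beta\lambda\mu+h\gamma,\;\beta^2q+h^2\gamma).\tag{4}$$

The first BP stage is a long run without freezing, and only its final averages are recorded. We call it *stable* if (4) converges to a fixed point $(\mu_0,q_0)$ whose Jacobian has spectral radius below one, and at which

$$a:=\beta^2E\,{\rm sech}^4X<1.$$

Appendix A shows that for all $\beta\le\lambda$ and $h\le1$, gradual initial cooling gives a stable first stage.

### B. Results

**Theorem 1.** *Let $(\beta,h)\ne(\lambda,1)$, and assume one of the following.*

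*(a) The averages are computed by BP with a stable first stage.*

*(b) The averages are exact, and $\beta(\lambda+4)<1$.*

*There is $c>0$ such that every monotone irreversible rule, with any fixed number of stages, satisfies*

$$\limsup M\le M_*-c.$$

*The limit is $N\to\infty$, followed in (a) by the limit of a long first stage. The constant $c$ depends only on the four parameters and the first-stage fixed point.*

The next result allows $N$ stages and does not assume monotonicity.

**Theorem 2.** *Let $\beta(\lambda+4)<1$. At step $k$, compute the exact averages $m_i$. Choose a free site $i$ and a sign $s$ with probability proportional to $e^{\varphi_k(s,m_i)}$, and freeze that spin permanently. The functions $\varphi_k$ may depend on earlier choices. Assume that they are bounded by a fixed $L$ and are $L$-Lipschitz in $m_i$. Then*

$$\lim_{\gamma\to0}\limsup_{N\to\infty}E|\xi\cdot\hat\xi|/N=0.$$

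**Theorem 3.** *There is a family of processes with thawing and exact averages, indexed by integers $L,K,n$ and using $(LK+3)n^2$ stages, such that for all $\lambda,\gamma,\beta,h>0$,*

$$\lim_{L\to\infty}\liminf_{K\to\infty}\liminf_{n\to\infty}\liminf_{N\to\infty}M=M_*.$$

*The controller sees only the thermal averages and an unknown positive multiple of $\tau$. It estimates a few global constants from these observations. Given those constants, its rule is monotone.*

For $\lambda>1$, the bound $M_*$ stays positive as $\gamma\to0$. With thawing, an arbitrarily weak direct signal therefore produces order at every temperature.

### C. The single-site description

We use three known results.

**State evolution.** A *program* starts from $\xi$, $z$ and the seeds. It performs finitely many multiplications by $W$ and applications of polynomially bounded measurable functions, site by site. Empirical averages of such functions converge to expectations of single-site variables.

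In the limit, a product $Wu$ is a sum of two terms. The first is a centred Gaussian $Z(u)$. These Gaussians are jointly normal, are independent of the initial variables, and satisfy $E\,Z(u)Z(v)=E\,uv$. The second term is the element of the span of earlier inputs whose inner product with each earlier input $v$ equals $E\,uZ(v)$. This is the master theorem of [16] applied to $W=(A+A^{\mathsf T})/\sqrt2$. It extends the results of [15].

Take a countable collection of programs containing those used below, rich enough that their inputs are dense in the generated space ${\cal H}=L^2$. Write $(u,v)=E\,uv$. Then $Z$ extends to an isometry of $\cal H$, and $J$ acts as the bounded self-adjoint operator

$$Ju=\lambda(u,\xi)\xi+Z(u)+Z^*u,\qquad \|J\|\le\lambda+2.\tag{5}$$

For finitely many Gaussians $Z(u)$, the *shift by $v$* adds $(u,v)$ to each of them. It is equivalent to weighting their law by $e^{Z(v)-\|v\|^2/2}$.

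**Optimality of matched BP.** At the Nishimori point, (3) without freezing converges in mean square to the posterior mean, as $N\to\infty$ and then $t\to\infty$. This follows from the mutual information formula of [10] by the I-MMSE argument of [11]. The single-site limit is

$$m_*=\tanh H_*,\qquad H_*=\lambda^2q_*\xi+\lambda Z(m_*)+\tau.\tag{6}$$

It satisfies $Z^*m_*=\lambda(1-q_*)m_*$. Also, $(u,\xi)=(u,m_*)$ for every $u$ computed from the data.

**Poincaré inequality [17].** Suppose the eigenvalues of an Ising interaction matrix lie in an interval of length at most $1-c$. Then, for arbitrary external fields,

$${\rm Var}\,F\le c^{-1}\sum_i\big\langle(F(\sigma^{(i)})-F(\sigma))^2\big\rangle,\tag{7}$$

where $\sigma^{(i)}$ has spin $i$ flipped. If $\beta(\lambda+4)<1$, this holds with high probability for all patterns simultaneously. In particular, their spin covariance matrices have uniformly bounded norm.

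## III. IRREVERSIBLE FREEZING

### A. Average spin in the first stage

Define the cavity field

$$g(u)=\beta\lambda(u,\xi)\xi+\beta Z(u)+h\tau.$$

Before any freezing, Gaussian integration by parts gives $Z^*m^t=\beta(1-q_t)m^{t-1}$. Thus $x^t=g(m^{t-1})$.

In case (a), suppose that the overlaps and self-overlaps of $u,u'$ tend to $(\mu_0,q_0)$. Then

$$\|\tanh g(u)-\tanh g(u')\|^2\le a\|u-u'\|^2+o(1).\tag{8}$$

Indeed, at the limiting parameters the derivative of $E\tanh g(u)\tanh g(u')$ with respect to $(u,u')$ is $\beta^2E\,{\rm sech}^2g(u)\,{\rm sech}^2g(u')\le a$. Uniform continuity gives (8). It follows that the first-stage iterates are Cauchy in $\cal H$.

In case (b), iteration (3) with a fixed pattern is Lipschitz in the larger of its two input distances, with constant

$$\beta(\lambda+2)+3\beta^2<1.\tag{9}$$

The first stage again converges.

Call the limit $m^0=\tanh g(m^0)$, and put $q_0=\|m^0\|^2>0$. We first study the *ideal process* in $\cal H$, started from $m^{-1}=m^0$, with decisions at times $t\ge1$. Let $f_t$ be the probability that a spin is frozen by time $t$.

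### B. Trans-susceptibilities in the later stages

**Lemma 1.** *There are numbers $\chi_{tl}\ge0$ such that*

$$Z^*m^t=\beta(1-q_t)m^{t-1}+\sum_{0\le l<t}\chi_{tl}m^l.\tag{10}$$

*For fixed $\xi$, $\tau$ and seeds, $m^t$ is a nondecreasing function of $Z(m^0),\dots,Z(m^{t-1})$. So is the indicator of being frozen to $+1$ by time $t$.*

*Proof.* Equation (10) holds at $t=0$. Assume it holds before time $t$. By (3) and (5), a spin that has not yet frozen feels the fields

$$\hat x^0=g(m^0),\qquad \hat x^k=g(m^{k-1})+\beta\sum_{l<k-1}\chi_{k-1,l}\tanh\hat x^l.\tag{11}$$

Use (11) to define $\hat x^k$ for all $k\le t$, whether or not the spin has frozen. Since the coefficients are nonnegative, every $\hat x^k$ is nondecreasing in the Gaussians.

Raising this path raises all decisions. A spin frozen to $+1$ is then still frozen to $+1$, possibly earlier. A free spin either stays free with a larger average or freezes to $+1$. This proves both monotonicity claims.

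If $v$ is orthogonal to $m^0,\dots,m^{t-1}$, then $Z(v)$ is independent of $m^t$. So

$$R=Z^*m^t-\beta(1-q_t)m^{t-1}$$

lies in the span of these vectors.

Now let $(v,m^l)\ge0$ for all $l<t$, and let $m^t_\epsilon$ be the result of shifting by $\epsilon v$. The difference $m_\epsilon^t-m^t$ is nonnegative. At a free spin,

$$m_\epsilon^t\ge\tanh\big[\hat x^t+\epsilon\beta(v,m^{t-1})\big].$$

Fatou's lemma gives

$$(Z^*m^t,v)=\lim_{\epsilon\downarrow0}\frac{E(m^t_\epsilon-m^t)}{\epsilon}\ge\beta(1-q_t)(v,m^{t-1}).$$

Thus $(R,v)\ge0$ for every such $v$. By Farkas' lemma, $R$ is a nonnegative combination of the $m^l$. ∎

### C. Stability while few spins are frozen

**Lemma 2.** *For each $\epsilon>0$ there is $\delta\in(0,1)$, independent of the rule and of $t$, such that $f_t\le\delta$ implies $\|m^t-m^0\|\le\epsilon$.*

*Proof.* In case (b), (9) gives $\|m^t-m^0\|\le C\sqrt{f_t}$.

In case (a), put $X_t=\sum_l\chi_{tl}$. Suppose that $f_t\le\delta\le\eta$ and that $X_l\le\eta$ for all $l<t$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in the rule and the time.

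For $l\le t$ we have $|\hat x^l-g(m^{l-1})|\le\beta\eta$. Also $m^l=\tanh\hat x^l$ outside an event of probability at most $\eta$. The overlaps therefore follow (4) with errors $O(\eta)$. By linear stability they remain within $O(\eta)$ of $(\mu_0,q_0)$.

Equation (8) now gives

$$\|m^l-m^0\|^2\le a\|m^{l-1}-m^0\|^2+o(1),$$

so $\|m^l-m^0\|=o(1)$ for all $l\le t$. Consequently, for $k,l\le t$,

$$(m^l,m^0)=q_0+o(1),\qquad \beta^2E\,{\rm sech}^2\hat x^k\,{\rm sech}^2\hat x^l=a+o(1).$$

It remains to show that $X_t\le\eta$. Let a dot denote the derivative along the shift by $m^0$. From (11),

$$\dot x^k=\beta(m^{k-1},m^0)+\beta\sum_l\chi_{k-1,l}\,{\rm sech}^2(\hat x^l)\,\dot x^l .$$

Hence $0\le\dot x^k\le\beta q_0+o(1)$. Gaussian integration by parts gives

$$(Z^*m^t,m^0)=E\,m^tZ(m^0)\le E\big[{\rm sech}^2(\hat x^t)\,\dot x^t\big]+2\sqrt\delta.$$

Insert (10), and use $E\,{\rm sech}^2\hat x^t\le1-q_t+\delta$. We obtain

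$$X_t\le(a+o(1))X_{t-1}+C\sqrt\delta.$$

Choose $\eta$ small, and then $\delta$ so small that the right side is at most $\eta$. Since $X_0=0$, the induction closes. ∎

### D. Proof of Theorem 1

**A separating direction.** The vector $m^0$ is not a nonnegative multiple of $m_*$. Both have essential supremum one, so the multiple would have to be one. Then $g(m_*)=H_*$, and comparing the independent Gaussians $Z(m_*)$ and $z$ would give $(\beta,h)=(\lambda,1)$.

We can therefore fix $v\in{\cal H}$ with

$$(v,m^0)>0,\qquad (v,m_*)<0.$$

Choose $\epsilon$ so that $\|m-m^0\|\le\epsilon$ implies $(v,m)\ge0$ and $(m^0,m)\ge q_0/2$. Take $\delta$ from Lemma 2. None of these choices depends on the rule.

**Early mistakes.** Let $t_*$ be the first time with $f_{t_*}>\delta$. It exists because all spins are eventually assigned a sign. One sign has been assigned by time $t_*$ with probability at least $\delta/2$. Suppose it is $+1$, and call this event $\cal E$. The other case is symmetric.

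Choose $A>0$ with $P(|H_*|>A)\le\delta/4$, and choose $\kappa>0$ with $\lambda\kappa(v,m_*)=-A-1$.

The shift by $\kappa v$ does not lower any $Z(m^l)$ with $l<t_*$. By Lemma 1, it preserves $\cal E$. It also lowers $H_*$ by $A+1$. Under the shifted law, ${\cal E}\cap\{H_*\le-1\}$ therefore has probability at least $\delta/4$. The Cauchy–Schwarz inequality yields

$$P({\cal E},\,H_*\le-1)\ge p_0:=(\delta/4)^2e^{-\kappa^2\|v\|^2}.\tag{12}$$

**Return to finite systems.** Along the shift by $m^0$, every $\hat x^l$ with $l\le t_*$ increases at rate at least $\beta q_0/2$. A monotone decision jumps at most twice along this line. Condition on the initial variables and on the Gaussian components orthogonal to $Z(m^0)$. For $t\le t_*$ we get

$$P\big(\text{changes of size}\le\eta\text{ in }\hat x^1,\dots,\hat x^t\text{ can alter decision }t\big)\le C\eta,\tag{13}$$

where $C$ depends only on $\beta$ and $q_0$.

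All other operations in (3) are Lipschitz in mean square. By induction up to $t_*$, errors that vanish in mean square alter only a vanishing fraction of the decisions. This applies to the finite length of the first stage and to the fluctuations of $q_t$. State evolution therefore transfers (12) to case (a).

In case (b), compare the exact process with the BP process that performs $n$ iterations between consecutive decisions. The latter obeys a monotone rule, so (12) and (13) hold with constants independent of $n$.

Suppose the two current patterns differ on a fraction $\Delta$ of the sites. By (9) and Lemma 4 of Appendix B, their averages differ in root mean square by $O(\sqrt\Delta)+o(1)$, as $N\to\infty$ and then $n\to\infty$. The fields are bounded in $L^2$, so close averages give fields that are close in probability. Induction over the stages, using (13), transfers (12) to the exact process.

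**The loss of overlap.** Let $b_i=E[\xi_i\,|\,J,\tau]$. Every decoder satisfies

$$M_*-M=\frac2N\sum_iE\big[\,|b_i|\,;\ \hat\xi_i\ne{\rm sgn}\,b_i\big]+o(1).$$

The decisions counted in (12) are never revised. By (6), the theorem holds with $c=2p_0\tanh1$. ∎

By (13), the proof also covers thresholds chosen to freeze prescribed fractions of the spins.

### E. The two-stage trans-susceptibility

Assume $\beta(\lambda+4)<1$, and freeze once with threshold $\theta=\tanh x_\theta\in(0,1)$. Write $x=g(m^0)$, $m=\tanh x$, and let $p$ be the density of $x$.

**Proposition.** *The limiting exact second-stage average is $\tilde m={\rm sgn}\,m$ for $|m|\ge\theta$, and $\tilde m=\tanh y$ otherwise. Here $y=g(\tilde m)+\beta\chi m$, and*

$$\chi=\frac{\chi_0}{1-\beta^2E[(1-m^2)(1-\tilde m^2)]},\qquad \chi_0=\beta\sum_\pm p(\pm x_\theta)\,E[1\mp\tanh y\mid x=\pm x_\theta].\tag{14}$$

*Proof.* By induction, $m^t$ depends only on $x$ and $g(m^{t-1})$, and the sum in (10) is $\chi^{(t)}m$ with $\chi^{(t)}=\beta E\,\partial m^t/\partial x$.

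The jumps at $\pm x_\theta$ contribute the expression $\chi_0$, evaluated at time $t$. The memory term at a free spin contributes

$$\beta^2\chi^{(t-1)}E\big[(1-m^2)(1-(m^t)^2)\big].$$

Let $t\to\infty$, using (9). Lemma 4 identifies the limit with the exact averages. ∎

The expression in [4], adapted to include $\tau$, is $\chi_0$. The denominator in (14) accounts for the indirect response through free spins.

## IV. FREEZING ONE SPIN AT A TIME

We now prove Theorem 2. Fix $W$ in the high-probability event on which (7) holds for all messages, all patterns and all signal strengths in $[0,\lambda]$.

Let $m(\ell)$ be the vector of averages at signal strength $\ell$, for a fixed pattern and fixed $\tau$. With $S=\xi\cdot\sigma$,

$$m'(\ell)=\beta\,{\rm Cov}(\sigma,S^2/2N).$$

Inequality (7) gives ${\rm Var}\,S^2\le CN(\langle S^2\rangle+1)$ and $\langle S^2\rangle\le(\xi\cdot m)^2+CN$. In Euclidean norm, therefore,

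$$|m'|\le C\big(1+|\xi\cdot m|/\sqrt N\big).$$

By Gronwall's inequality,

$$|m(\lambda)-m(0)|^2\le C\big(1+(\xi\cdot m(0))^2/N\big).\tag{15}$$

Compare the process with a reference process in which $J=W$ and the $\tau_i$ are independent ${\cal N}(0,\gamma)$ variables. In the reference process, $\tau$ and all choices are independent of $\xi$.

Let $D_k$ be the relative entropy of the true law of $(\xi,\tau,\text{first }k\text{ choices})$ with respect to the reference law. Then $D_0=N\gamma/2$.

For any $u\in[-1,1]^N$ determined by $\tau$ and these choices, the reference expectation of $\exp[(\xi\cdot u)^2/4N]$ is at most $\sqrt2$. The entropy inequality gives

$$E(\xi\cdot u)^2/N\le4D_k+2.\tag{16}$$

At step $k$, each choice has probability comparable to $1/(N-k)$ in both processes. Since $\varphi_k$ is Lipschitz, the relative entropy of this step is at most $C|m(\lambda)-m(0)|^2/(N-k)$. Applying (15), and then (16) with $u=m(0)$, we find

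$$D_{k+1}\le D_k+\frac{C(1+D_k)}{N-k}.$$

Thus $D_k\le C_\epsilon(1+N\gamma)$ for $k\le(1-\epsilon)N$.

Apply (16) to the pattern after $\lfloor(1-\epsilon)N\rfloor$ steps, and bound the contribution of the remaining spins trivially. This gives

$$E|\xi\cdot\hat\xi|/N\le\epsilon+C'_\epsilon\sqrt{\gamma+1/N}+o(1).$$

Let $N\to\infty$, then $\gamma\to0$, then $\epsilon\to0$. ∎

## V. FREEZING WITH THAWING

### A. The process

Each spin carries a bias $u_i\in[-1,1]$.

**Measurement.** Split the sites at random into $n$ batches. Release each batch for $n$ stages. In each of these stages, freeze every other spin to an independent sign with mean $u_j$. Each released spin clips ${\rm atanh}\langle\sigma_i\rangle$ to the interval $[-\frac18\ln n,\frac18\ln n]$ and averages the result over its $n$ stages. Call this average $y_i$.

If $u$ approximates a vector produced by a program, then

$$y=\beta Ju+h\tau+o(1)\tag{17}$$

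in root mean square, as $N\to\infty$ and then $n\to\infty$.

To see this, note that the interaction matrix inside a batch has norm $O(n^{-1/2})$. Each thermal average is the thermal mean of the hyperbolic tangent of its local field. Ignoring the internal interactions therefore changes the averages by $O(n^{-1/2})$ in root mean square, at any fixed temperature. The clipped inverse hyperbolic tangent enlarges this error by at most $n^{1/4}$.

The remaining fields are uniformly square integrable, so clipping has a vanishing effect on them. The noise from the random signs is centred and independent between repetitions, and averages to $O(n^{-1/2})$. This proves (17).

**Calibration.** The ratio

$$E\tau^4/(E\tau^2)^2=3-2\gamma^2/(1+\gamma)^2$$

determines $\gamma$. The second moment then determines the scale of $\tau$. Three measurements give the other constants:

- With $u=0$, we have $y\to h\tau$.
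- With independent fair signs $u_i$, we have $|y-h\tau|^2/N\to\beta^2$.
- With $u=\tanh\tau$, we have $u\cdot(y-h\tau)/N\to\beta\lambda Q(\gamma)^2$.

**Updating.** Give each site a uniform seed $\omega_i\in[0,1]$. At level $\alpha$, call the site active if $\omega_i\le\alpha$. Define

$$q_\alpha=Q(\gamma+\lambda^2\alpha q_\alpha),\qquad b_\alpha=\lambda^2\alpha(1-q_\alpha),\qquad \rho=2\lambda(\lambda+2).$$

Start from $u=0$. At each level $\alpha=1/L,2/L,\dots,1$, perform $K$ updates. Inactive biases stay zero. An update consists of a measurement, after which each active spin solves

$${\rm atanh}\,u_i^++(b_\alpha+\rho)u_i^+=\frac\lambda\beta(y_i-h\tau_i)+\tau_i+\rho u_i,\tag{18}$$

with the estimated constants. The final output is ${\rm sgn}\,u$.

The new bias increases with $y_i$ and $u_i$. The frozen sign can be drawn as ${\rm sgn}(u_i-U)$, with $U$ uniform on $[-1,1]$. So the rule is monotone.

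Update (18) is Lipschitz in its input vectors and continuous in the constants. By (17), it suffices to analyse it in $\cal H$, with exact constants and with right side $\lambda Ju+\tau+\rho u$.

### B. Local convexity

Let $m_\alpha$ be the limiting posterior mean computed from the active subsystem alone, extended by zero. This subsystem is the original model with signal strength $\lambda\sqrt\alpha$. By (5) and (6), on the active set,

$${\rm atanh}\,m_\alpha+b_\alpha m_\alpha=\lambda Jm_\alpha+\tau.\tag{19}$$

For $\alpha<\alpha'$, the vector $m_\alpha$ is computed from the data of the larger subsystem. Hence $(m_\alpha,m_{\alpha'})=(m_\alpha,\xi)=\alpha q_\alpha$, and

$$\|m_{\alpha'}-m_\alpha\|^2=\alpha'q_{\alpha'}-\alpha q_\alpha.\tag{20}$$

So $m_\alpha$ is uniformly continuous in $\alpha$ and tends to zero as $\alpha\to0$.

The following is a single-site version of the convexity results of [13,14]. We include a proof because we need uniformity in $\alpha$.

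**Lemma 3.** *There are $c,r>0$ with the following property for every level $\alpha$. Suppose $w\in\cal H$ vanishes off the active set. Suppose $D\ge1$ is a random variable and $1/D$ is within $r$ of $1-m_\alpha^2$ in $L^2$ on the active set. Then*

$$E[Dw^2]+b_\alpha\|w\|^2-\lambda(w,Jw)\ge c\|w\|^2.\tag{21}$$

*Proof.* By (5), $(w,Jw)\le(\lambda\alpha+2\sqrt\alpha)\|w\|^2$. This settles small $\alpha$. For the other levels, condition on activity and replace $\lambda$ by $\lambda\sqrt\alpha$. It then suffices to treat $\alpha=1$, uniformly for $\lambda$ in a compact subset of $(0,\infty)$.

Write $m=m_*$, $q=q_*$, and

$$v=1-m^2,\qquad V=Ev,\qquad e=Ev^2,\qquad b=\lambda^2V,\qquad Y=\lambda^2q\xi+\lambda Z(m).$$

By (2), $\lambda^2e<1$. Decompose

$$Z(w)=\frac{(w,m)}qZ(m)+tG,\qquad t^2=\|w\|^2-\frac{(w,m)^2}q,$$

where $G$ is a standard Gaussian independent of $(\xi,\tau,Y)$. For $\eta>0$,

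$$2\lambda t(w,G)\le(b+\eta)t^2+\frac{\lambda^2(w,G)^2}{b+\eta}.$$

Substituting in (5), and using $V+q=1$, we see that the left side of (21) is at least

$$E[(D-\eta)w^2]+\frac{(w,m)(w,\lambda^2m-2Y)}q-\lambda^2(w,\xi-m)^2-\frac{\lambda^2(w,G)^2}{b+\eta}.\tag{22}$$

Put $w=\phi/(D-\eta)$ and use the inner product $[\phi,\psi]=E\,\phi\psi/(D-\eta)$. Then (22) is the quadratic form of the identity plus an operator of rank at most four. Its lowest eigenvalue depends continuously on the Gram matrix of $m$, $Y$, $\xi-m$ and $G$.

At $D=1/v$, the directions $G$, $\xi-m$ and ${\rm span}(m,Y)$ are mutually orthogonal. We check them separately.

In direction $G$, the eigenvalue is

$$1-\frac{\lambda^2E[v/(1-\eta v)]}{\lambda^2V+\eta}.$$

It is positive whenever $0<\eta<1-\lambda^2e$.

In direction $\xi-m$, the eigenvalue at $\eta=0$ is $1-\lambda^2e>0$.

For the last block, again set $\eta=0$. The law of $(Y,\tau)$ weighted by $v$ is proportional to ${\rm sech}(Y+\tau)$ times a product of centred Gaussians. The Gaussian factor for $Y$ has variance $s=\lambda^2q$. Integration by parts gives

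$$[m,m]=V-e,\qquad [m,Y]=s(2e-V),\qquad [Y,Y]=s\big(V-[m,Y]\big).$$

With $\zeta=\lambda^2m-2Y$, the two eigenvalues are

$$1+\frac{[m,\zeta]\pm\sqrt{[m,m][\zeta,\zeta]}}{2q}.$$

The larger is at least one. Their product is

$$(1-\lambda^2e)^2+\lambda^2(V-e)(3-\lambda^2e)>0,$$

so both are positive.

Fix a sufficiently small $\eta>0$. All eigenvalues are then bounded away from zero. Changing $1/D$ by $r$ in $L^2$ changes the Gram matrix by $O(r)$, because the four variables have bounded fourth moments. For small $r$, expression (22) is therefore at least a positive multiple of $E[(D-\eta)w^2]\ge(1-\eta)\|w\|^2$. ∎

### C. Proof of Theorem 3

Put $B=\rho+\lambda J$ and $\|w\|_B^2=(w,Bw)$. By (5), the spectrum of $B$ lies in $[\rho/2,3\rho/2]$.

At level $\alpha$, let $w=u-m_\alpha$ and $w^+=u^+-m_\alpha$. Subtracting (19) from the update gives, on the active set,

$$(D+b_\alpha+\rho)w^+=Bw.$$

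Here $D\ge1$ is a secant slope of ${\rm atanh}$, so $|1/D-(1-m_\alpha^2)|\le2|w^+|$. The equation also gives $\|w^+\|\le\frac32\|w\|$.

If $\|w\|\le r/3$, Lemma 3 therefore applies to $w^+$ and yields

$$\|w^+\|_B^2+c\|w^+\|^2\le(w^+,Bw)\le\|w^+\|_B\|w\|_B.$$

The distance to $m_\alpha$ in the norm $\|\cdot\|_B$ thus shrinks by a fixed factor. There is consequently a radius $r'>0$, independent of $\alpha$, within which the updates converge to $m_\alpha$.

By (20), for large $L$ the successive vectors $0,m_{1/L},\dots,m_1$ are less than $r'/2$ apart. Induction over the levels shows that the final bias converges to $m_1=m_*$ as $K\to\infty$. Since $P(m_*=0)=0$, the overlap converges to $E\,\xi\,{\rm sgn}\,m_*=M_*$. ∎

## VI. DISCUSSIONS

Theorem 1 is compatible with the improvements reported in [4], but it puts a ceiling on them. The loss it identifies occurs among the first spins to freeze. They are chosen while the averages are still close to those of the mistuned first stage. Later stages cannot undo these mistakes, even if they run at the correct temperature. With thawing, each decision can be revised as the estimates of the other spins improve.

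Several restrictions remain. The constant in Theorem 1 is not optimized and may be very small. Outside $\beta(\lambda+4)<1$, that theorem concerns BP and not exact equilibrium. It does not cover nonmonotone rules or a number of stages growing with $N$. Theorem 2 allows both, but requires smooth selection and high temperature. We have not treated higher-order codes, non-Gaussian noise or finite-dimensional images.

## APPENDIX A: STABILITY ABOVE THE NISHIMORI TEMPERATURE

Let $\beta\le\lambda$ and $h\le1$. Write $A$ and $B$ for the mean and variance of $X$ in (4).

On the triangle $0\le q\le\mu\le1$ we have $A\ge B>0$. The density of $X$ then satisfies $p(-x)\le e^{-2x}p(x)$ for $x>0$. This implies $E\tanh X\ge E\tanh^2X$, so the triangle is invariant.

At a fixed point in the triangle, put $m=\tanh X$, $v=1-m^2$, and

$$V=Ev,\qquad e=Ev^2,\qquad w=E\,mv,\qquad k=3e-2V.$$

At fixed $B$, both $V$ and $e$ decrease with $A\ge0$. Hence $\mu\ge AV$, and concavity of $Q$ gives

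$$e\le Q'(B)\le Q(B)/B\le q/B.$$

Since $A>\beta\lambda\mu$ and $B>\beta^2q$, we obtain $y:=\beta\lambda V<1$ and $a=\beta^2e<1$.

The Jacobian of (4) is

$$\begin{pmatrix}y&-\beta^2w\\ 2\beta\lambda w&u\end{pmatrix},\qquad u=\beta^2k.$$

We have $u\le a<1$. Writing $X=A+\sqrt BG$, integration by parts gives $Bk=\frac12E(G^2-1)m^2\ge-q/2$, so $u>-1$.

By Cauchy–Schwarz, $w^2\le V(V-e)$. The determinant is therefore at most $ya<1$. Finally,

$$1\pm{\rm trace}+\det=(1\pm y)(1\pm u)+2\beta^3\lambda w^2>0.$$

These inequalities place both eigenvalues inside the unit disc.

At $\beta=0$ the map is constant. By the implicit function theorem, an attracting fixed point continues to nearby $\beta$. It stays in the closed invariant triangle, because it attracts points of that triangle. Compactness continues the branch to the desired $\beta$.

Finitely many small cooling steps, each followed by enough iterations, reach its basin of attraction. During cooling, the factor $\beta^2$ in (3) is replaced by the product of the two successive inverse temperatures.

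## APPENDIX B: EXACT AVERAGES FOR ARBITRARY PATTERNS

The cavity proof of the TAP equations [18] requires a system that is independent of the couplings of the added spin. A selected pattern depends on these couplings. The next lemma removes this difficulty; see [19] for uniform TAP estimates at the level of free energies.

**Lemma 4.** *Let $\beta(\lambda+4)<1$. For each pattern let $m$ be the vector of exact averages, and let $q=|m|^2/N$. The maximum over all $3^N$ patterns of*

$${\rm Err}^2=\frac1N\sum_{i\ {\rm free}}\Big(m_i-\tanh\big[\beta(Jm)_i+h\tau_i-\beta^2(1-q)m_i\big]\Big)^2$$

*tends to zero in probability.*

*Proof.* Condition on $\xi$ and $\tau$, and let $\cal P$ be a maximizing pattern. Write $W=W_1+W_2$, with independent GOE matrices of variances $(1-\epsilon^2)/N$ and $\epsilon^2/N$.

*Removing $W_2$.* By (7), changing the couplings in a direction $A$ changes $m$ at Euclidean rate

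$$\beta\,|{\rm Cov}(\sigma,\sigma^{\mathsf T}A\sigma/2)|\le C\sqrt N\,\|A\|.$$

With high probability, removing $W_2$ thus changes ${\rm Err}$ by $O(\epsilon)$, uniformly over patterns. It suffices to estimate ${\rm Err}$ for the pattern $\cal P$ and the noise $W_1$.

*The pattern reveals little about a typical row.* Put $\ell=P({\cal P}\,|\,W_1)$, and take gradients in the standardized Gaussian coordinates of $W_1$.

Conditioning a standard Gaussian vector on an event of probability $\ell$ gives a mean of squared norm at most $2\ln(1/\ell)$. Apply this to $W_2$. Then

$$E|\nabla\ln\ell|^2\le2\epsilon^{-2}E\ln(1/\ell)\le2\epsilon^{-2}N\ln3.$$

Let $P$ be the law of $(W_1,{\cal P})$. Let $P_i$ be the law obtained by resampling row $i$ independently while keeping $\cal P$. Each coordinate belongs to at most two rows. The Gaussian logarithmic Sobolev inequality, applied conditionally to each row, gives

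$$\frac1N\sum_iD(P\,\|\,P_i)\le2\epsilon^{-2}\ln3.$$

So, for a uniformly chosen $i$, any event whose probability tends to zero under $P_i$ also has vanishing probability under $P$.

*The cavity calculation under $P_i$.* Let $\langle\cdot\rangle_0$ denote averages with spin $i$ deleted, and let $F=\sum_{j\ne i}J_{ij}\sigma_j$. The cavity measure is now independent of row $i$.

Restoring spin $i$ adds a field vector of bounded norm to the other spins. By the covariance bound, it changes $m$ by $O(1)$ in Euclidean norm, and $q$ by $o(1)$.

For centred cavity replicas $\bar\sigma,\bar\sigma'$, the same bound gives

$$\bar\sigma\cdot\bar\sigma'/N\to0,\qquad |\bar\sigma|^2/N-(1-q)\to0,\qquad \xi\cdot\bar\sigma/N\to0.$$

All these quantities are bounded. Computing the first two moments over the Gaussian row shows that, for every real $t$,

$$\big\langle e^{t(F-\langle F\rangle_0)}\big\rangle_0-e^{t^2\nu/2}\to0,\qquad \nu=(1-\epsilon^2)(1-q),$$

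in probability. By convexity, the derivatives in $t$ converge as well.

Summing over a free spin $\sigma_i$ now gives

$$m_i=\tanh\big(\beta\langle F\rangle_0+h\tau_i\big)+o(1),\qquad \langle F\rangle=\langle F\rangle_0+\beta\nu m_i+o(1).$$

Also $(Jm)_i=\langle F\rangle+o(1)$. The $i$th residual is therefore $O(\epsilon^2)+o(1)$ under $P_i$, and hence under $P$ for a uniformly chosen $i$.

The residuals are bounded, so the same estimate holds for their root mean square. Restore $W_2$ and let $\epsilon\to0$. ∎
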